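# Solving large-scale Markov decision processes without coherence or mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear relaxation of the saddle-point formulation of average-reward Markov decision processes, with $N$ value features and $M$ basis distributions. Bas-Serrano and Neu (2019) obtained an $O(1/T)$ rate for this problem under realizability, uniform mixing and a coherence condition. We show that the last two assumptions can be dropped whenever the optimal stationary distribution has full support. The relaxed problem then yields an exactly optimal policy in polynomial time. Even the model can be dispensed with: along a single trajectory of length $T$, a learner can achieve regret $\widetilde O(N\sqrt{MHT}+M^3N^3H)$, where $H$ bounds the span of the optimal value function. This bound involves no mixing time, distribution ratio or condition number. We prove that its leading term is optimal up to logarithmic factors, and that no polynomial-time learner attains it unless NP = RP.

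## 1 Introduction

Linear programming offers a direct route from sequential decision making to convex optimization (Manne, 1960). In large Markov decision processes (MDPs), the program can be made small by restricting value functions to the span of $N$ features and state-action distributions to mixtures of $M$ given distributions (de Farias and Van Roy, 2003; Lakshminarayanan et al., 2018). The basic requirement on such a relaxation is *realizability*: it should be able to represent the optimal solution. This paper asks how much more is needed to find a good policy.

Bas-Serrano and Neu (2019) add two assumptions. Every policy must mix in time $\tau_{\rm mix}$, and the features must be *coherent*, meaning that the value features detect every violation of stationarity by every mixture. Given the exact model, they show that $T$ steps of Mirror Prox produce a policy with suboptimality $\widetilde O(\tau_{\rm mix}^2U^2N^2/T)$, where $U$ is a condition number. They also argue for the necessity of coherence, by exhibiting a near-optimal relaxed solution whose policy is poor.

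We replace both assumptions by one qualitative condition: the optimal stationary distribution gives each state positive probability, however small. We obtain three results.

- **Planning.** From the data used by Mirror Prox, an exactly optimal policy can be computed in polynomial time. A barrier method converges at a geometric rate, both under our assumptions and under the original ones.
- **Learning.** With neither a model nor a simulator, the average reward collected in $T$ rounds can be brought within $\widetilde O(N\sqrt{MH/T}+M^3N^3H/T)$ of the optimum.
- **Limits.** The leading term is minimax optimal up to logarithms when $M\ge N$. Our learner is not computationally efficient, and we show that this is unavoidable unless NP = RP.

The closest earlier result without coherence is due to Chen, Li and Wang (2018). For product-form bases and $T$ simulator calls, they prove a rate of $\widetilde O(\alpha\tau_{\rm mix}\sqrt{M/T})$, up to a conditioning term. They require the stationary distribution of *every* policy to be within a factor $\sqrt\alpha$ of uniform. Our barrier method depends on such a ratio only logarithmically. Our regret bound does not depend on it, or on $\tau_{\rm mix}$, at all. Section 6 covers further related work.

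Sections 2 and 3 introduce the problem and the structural fact behind our results. Section 4 states the algorithms and their guarantees, and Section 5 gives the main steps of the analysis. The remaining proofs are in Appendix A.

**Notation.** We write $[M]=\{1,\dots,M\}$, $\Delta_M$ for the probability simplex on $[M]$, and $\mathrm{sp}(v)=\max v-\min v$. Logarithms are natural, and $\widetilde O$ hides logarithmic factors.

## 2 Preliminaries

Consider an MDP with finite state space $\mathcal X$, finite action space $\mathcal A$, transition function $P$ and rewards $r(x,a)\in[0,1]$. The admissible actions may depend on the state. Let $Q_{(x,a),x'}=P(x'|x,a)-\mathbb I\{x'=x\}$. The average-reward problem has the saddle-point form $\min_v\max_\mu\langle\mu,r+Qv\rangle$, where $\mu$ ranges over state-action distributions. A pair $(v^*,\mu^*)$ is a saddle point with value $\rho^*$ exactly when

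$$g:=\rho^*\mathbf 1-r-Qv^*\ge0,\qquad Q^\top\mu^*=0,\qquad\langle\mu^*,g\rangle=0.\tag{1}$$

We call $g$ the *gap* and write $d^*$ for the state marginal of $\mu^*$. Every distribution $\mu$ satisfies

$$\rho^*-\langle\mu,r\rangle=\langle\mu,g\rangle+\langle Q^\top\mu,v^*\rangle.\tag{2}$$

A stationary policy $\pi$ may have several stationary state-action distributions. We let $\rho_\pi$ be the smallest value of $\langle\mu,r\rangle$ among them, which is the long-run average reward from the worst initial state. The last term of (2) vanishes for stationary $\mu$. Hence $\rho_\pi\le\rho^*$, with equality if $\pi$ takes only actions of zero gap.

For comparison, we recall the mixing assumption of Bas-Serrano and Neu.

**Condition (E).** There are $C,\tau>0$ such that $\|(d-d')P_\pi^k\|_1\le Ce^{-k/\tau}\|d-d'\|_1$ for all policies $\pi$, state distributions $d,d'$ and $k\ge0$. Put $\tau_{\rm mix}=2C(\tau+1)$.

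Here $P_\pi$ and $r_\pi$ denote the transitions and rewards under $\pi$. Under (E), the function $v_\pi=\sum_{k\ge0}(P_\pi^kr_\pi-\rho_\pi\mathbf 1)$ satisfies

$$\|v_\pi\|_\infty\le\tau_{\rm mix}/2,\qquad\sum_a\pi(a|x)(r+Qv_\pi)(x,a)=\rho_\pi\quad\text{for all }x.\tag{3}$$

## 3 The linearly relaxed saddle-point problem

Let $F\in[-1,1]^{\mathcal X\times N}$, and let $W$ be a matrix whose rows $W_1,\dots,W_M$ are state-action distributions. With $A=WQF$ and $b=Wr$, the relaxed problem is $\min_u\max_{y\in\Delta_M}\langle y,b+Au\rangle$, or equivalently

$$\text{maximize }\langle b,y\rangle\quad\text{subject to}\quad y\in\Delta_M,\quad A^\top y=0.\tag{4}$$

Each $y$ defines a policy $\pi_y(a|x)\propto(W^\top y)(x,a)$, chosen arbitrarily at states of zero mass. We make two assumptions about one and the same saddle point.

**Assumption 1 (Realizability).** There are $u^*\in\mathbb R^N$ and $y^*\in\Delta_M$ with $v^*=Fu^*$ and $\mu^*=W^\top y^*$.

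**Assumption 2 (Full support).** $d^*(x)>0$ for every $x$.

The main theorem of Bas-Serrano and Neu uses Assumption 1, Condition (E), and the following requirements of conditioning and coherence.

**Condition (C).** $\|u^*\|_\infty\le U\tau_{\rm mix}$. Moreover, for every $y\in\Delta_M$ and every $v$ with $\|v\|_\infty\le1$, there is $u$ with $\|u\|_\infty\le U$ and $\langle Q^\top W^\top y,Fu-v\rangle=0$.

They state (E) as a quantitative form of ergodicity of all policies. Ergodicity in the usual sense includes irreducibility and so implies Assumption 2. The inequality in (E) alone permits transient states, and Theorem 3(b) covers that case.

Call $S\subseteq[M]$ a *cover* if every state $x$ has $W_i(x,a)>0$ for some $i\in S$ and some $a$. Our starting point is that realizability has a combinatorial consequence that is insensitive to the size of $d^*(x)$.

**Lemma 1.** *Under Assumptions 1 and 2, the set $S^*=\{i:y_i^*>0\}$ is a cover, and $g$ vanishes on the support of $W_i$ for every $i\in S^*$.*

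*Proof.* The first claim restates Assumption 2. For the second, all terms of the sum $\sum_{i,x,a}y_i^*W_i(x,a)g(x,a)=0$ are nonnegative. ∎

Consequently, although some solutions of the relaxed problem may be poor, a good one can be selected.

**Theorem 2.** *Under Assumptions 1 and 2, every optimal solution $\widehat y$ of (4) with maximal support satisfies $\rho_{\pi_{\widehat y}}=\rho^*$. For rational $(A,b)$, such a solution can be computed in time polynomial in the bit size of $(A,b)$.*

*Proof.* Any feasible $y$ has $\langle Q^\top W^\top y,v^*\rangle=\langle A^\top y,u^*\rangle=0$, so (2) gives $\langle b,y\rangle=\rho^*-\langle W^\top y,g\rangle$. The point $y^*$ is feasible with value $\rho^*$. It is therefore optimal, and $\langle W^\top\widehat y,g\rangle=0$.

The optimal set is convex, so the support of $\widehat y$ contains $S^*$ and is a cover. Thus $\pi_{\widehat y}$ takes only actions of zero gap, in every state.

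To compute $\widehat y$, solve (4), maximize each coordinate over the optimal set, and average the $M$ maximizers. Each of these linear programs takes polynomial time (Khachiyan, 1979). ∎

## 4 Algorithms and main results

### 4.1 Planning

We first give an iterative version of Theorem 2. Fix $R\ge\max\{1,\|u^*\|_2\}$. For $z=(\rho,u)$, define

$$s_i(z)=\rho-b_i-(Au)_i,\qquad f_\eta(z)=\eta\rho-\sum_{i=1}^M\log s_i(z)+\frac{\|u\|_2^2}{2R^2}.$$

Start from $\eta_0=1/(5R\sqrt N)$ and $z_0=(1+M/\eta_0,\,0)$. For $t\ge0$, set

$$z_{t+1}=z_t-\nabla^2f_{\eta_t}(z_t)^{-1}\nabla f_{\eta_t}(z_t),\qquad y_{t,i}=\frac{2-s_i(z_{t+1})/s_i(z_t)}{\eta_ts_i(z_t)},\qquad\eta_{t+1}=\Big(1+\frac1{8\sqrt M}\Big)\eta_t.$$

An iteration uses only $(A,b)$ and costs $O(MN^2+N^3)$ arithmetic operations. Let $\kappa\le1/\min_xd^*(x)$ be the largest ratio $d(x)/d^*(x)$ over all states and all stationary state distributions $d$ of all policies. The algorithm does not need to know $\kappa$.

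**Theorem 3.** *Suppose Assumption 1 holds, and let $\varepsilon_T=MR\sqrt N\,e^{-T/(9\sqrt M)}$.*

*(a) Under Assumption 2, $\rho^*-\rho_{\pi_{y_T}}\le15\kappa M\varepsilon_T$.*

*(b) If instead (E) and (C) hold and $R\ge U\tau_{\rm mix}\sqrt N$, then $\rho^*-\rho_{\pi_{y_T}}\le25\varepsilon_T$.*

Part (b) has the hypotheses of Bas-Serrano and Neu. It makes the dependence of the iteration count on $\tau_{\rm mix}$, $U$ and the accuracy logarithmic, at the price of a factor $\sqrt M$ and costlier steps. This is the usual trade offered by interior-point methods. The new content is part (a), which needs neither (E) nor (C).

### 4.2 Learning

We now remove access to the model, along with all dependence on $\kappa$, $R$ and bit sizes. The learner knows $F$, $W$, a horizon $T$ and a number $H\ge\max\{1,\mathrm{sp}(v^*)\}$. It starts in an arbitrary state. In round $t$ it chooses $a_t$, receives $r_t=r(x_t,a_t)$ and moves to $x_{t+1}\sim P(\cdot|x_t,a_t)$. Its regret is $\sum_{t\le T}(\rho^*-r_t)$.

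Let $\mathcal V$ be the span of $\mathbf 1$ and the columns of $F$, with dimension $n\le N+1$. We choose a basis $\varphi:\mathcal X\to[-1,1]^n$ of $\mathcal V$ such that $v_u=\langle u,\varphi(\cdot)\rangle$ always satisfies $\|u\|_\infty\le\|v_u\|_\infty$. To get one, multiply any basis matrix by the inverse of its $n\times n$ submatrix of largest absolute determinant. Cramer's rule bounds the entries by one, and the coordinates of $u$ become values of $v_u$.

Put $p=n+2$ and

$$\Theta=\{(1,\rho,u)\in\mathbb R^p:\ 0\le\rho\le1,\ 0\le v_u\le H\}.$$

We shift $v^*$ to take values in $[0,H]$, and let $\theta^*\in\Theta$ represent $(\rho^*,v^*)$. Each transition yields the vectors

$$\xi_t=\big(-r_t,\,1,\,\varphi(x_t)-\varphi(x_{t+1})\big),\qquad\psi_t=\big(1,\,\varphi(x_t)/\sqrt n\big).$$

Thus $\langle\xi_t,\theta\rangle=\rho-r_t+v_u(x_t)-v_u(x_{t+1})$ is a temporal-difference error. Given $\delta\in(0,1]$, set

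$$L=\log\frac{9MpT^3}{\delta},\qquad\beta=10^5\Big(\sqrt{HTL/M}+HM^2p^2L^2\Big),\qquad\overline V=\frac{\beta^2}{216L}.$$

For each row $i$, the learner stores two $p\times p$ matrices and a scalar, initially $(B_i,\Lambda_i,V_i)=(I,0,0)$. It repeats the following *epoch* until $T$ rounds have passed.

1. Choose $\theta=(1,\rho,u)\in\Theta$ and a cover $S$ to maximize $\rho$ subject to
$$\|B_i\theta\|_\infty\le2H\quad\text{and}\quad\theta^\top\Lambda_i\theta\le\beta^2\qquad\text{for all }i\in S.\tag{5}$$
Set $Z_j=0$ for all $j$. If no pair is feasible, follow any fixed policy until the end.

2. In each round, draw $(i_t,a_t)=(i,a)$ with probability proportional to $\mathbb I\{i\in S\}W_i(x_t,a)$, and play $a_t$. With $i=i_t$ and $e_t=\langle\xi_t,\theta\rangle$, update
$$B_i\leftarrow B_i\Big(I+\frac{\theta\xi_t^\top}{4\beta}\Big),\qquad Z_i\leftarrow Z_i+\psi_t\xi_t^\top,\qquad V_i\leftarrow V_i+e_t^2.$$

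3. End the epoch as soon as the updated row has $\|Z_i\theta\|_2\ge2\beta$ (an *alarm*) or $V_i\ge\overline V$. Add $Z_j^\top Z_j$ to $\Lambda_j$ for every $j$. Then, if $V_i\ge\overline V$, *reset* $(B_i,\Lambda_i,V_i)$ to $(I,0,0)$.

The policy played during an epoch is $\pi_y$ with $y$ uniform on $S$. Our main result is the following.

**Theorem 4.** *Under Assumptions 1 and 2, with probability at least $1-\delta$ there are at most $K=3MpL$ epochs, and*

$$\sum_{t=1}^T(\rho^*-r_t)\le11MpL\beta=O\Big(N\sqrt{MHTL^3}+M^3N^3HL^3\Big).$$

The proof uses $\mu^*$ only through Lemma 1. The theorem therefore holds whenever $v^*\in\mathcal V$ and the rows supported on actions of zero gap form a cover.

If (E) also holds, one can extract a single stationary policy. The mixing time then enters only a lower-order term.

**Corollary 5.** *Suppose Assumptions 1 and 2 and Condition (E) hold. Take $\delta=1/T$, and let $\widehat\pi$ be the policy of a uniformly random round. Then*

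$$\mathbb E[\rho^*-\rho_{\widehat\pi}]=\widetilde O\Big(N\sqrt{\frac{MH}T}+\frac{M^3N^3H+MN\tau_{\rm mix}}T\Big).$$

### 4.3 Lower bounds

Up to logarithms, the first term in Theorem 4 dominates once $T\ge M^5N^4H$. That term cannot be improved.

**Theorem 6.** *There is an absolute constant $C_0$ with the following property. Let $M,H\ge C_0$, $M\ge N\ge C_0\log M\log T$ and $T\ge MN^4H$. Then there are $F$ with at most $N$ columns and $W$ with at most $M$ rows such that every learner has expected regret at least*

$$\frac{N\sqrt{MHT}}{C_0\log M}$$

*in some MDP satisfying Assumptions 1 and 2 with $\mathrm{sp}(v^*)\le H$.*

Step 1 of the learner is a combinatorial search. In contrast with Theorem 2, some expensive step is necessary.

**Theorem 7.** *Suppose that, for some constant $q$, a learner with oracle access to the entries of $F$ and $W$ has expected regret at most $(MNH)^qT^{3/4}$ whenever Assumptions 1 and 2 hold. If it runs in time polynomial in $M,N,H,T,|\mathcal A|$ and $\log|\mathcal X|$, then NP = RP.*

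## 5 Analysis

### 5.1 Planning

Besides making the average gap small, the barrier keeps weight on every row that $y^*$ uses.

**Lemma 8.** *Under Assumption 1, the iterates are well defined, $y_t\in\Delta_M$, and*

$$\langle W^\top y_t,g\rangle\le\frac{3M}{2\eta_t},\qquad y^*\le2My_t,\qquad\|A^\top y_t\|_2\le\frac{\sqrt{3M}}{\eta_tR}.$$

The proof is in Appendix A.1.

*Proof of Theorem 3.* Write $y=y_T$ and $\pi=\pi_y$. Since $\log(1+1/(8\sqrt M))\ge1/(9\sqrt M)$, we have $M/\eta_T\le5\varepsilon_T$.

For (a), the state marginal of $W^\top y$ is at least $d^*/(2M)$. Every stationary state-action distribution $\mu$ of $\pi$ therefore satisfies $\mu\le2\kappa M\,W^\top y$. By (2) and $g\ge0$, we get $\rho^*-\langle\mu,r\rangle\le3\kappa M^2/\eta_T$.

For (b), averaging (3) over the state marginal of $W^\top y$ gives $\rho_\pi=\langle b,y\rangle+\langle Q^\top W^\top y,v_\pi\rangle$. By (C), the last term equals $\langle A^\top y,\widetilde u\rangle$ for some $\widetilde u$ with $\|\widetilde u\|_2\le R$. Together with (2), this yields

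$$\rho^*-\rho_\pi=\langle W^\top y,g\rangle+\langle A^\top y,u^*-\widetilde u\rangle\le\frac{3M/2+2\sqrt{3M}}{\eta_T}\le\frac{5M}{\eta_T}.\qquad∎$$

### 5.2 Learning

Let $\theta_t$, $\rho_t$ and $v_t$ be the parameter, average reward and value function in use in round $t$. Put $e_t^*=\langle\xi_t,\theta^*\rangle$, and let $w_t=B_{i_t}\theta_t$, evaluated before that round's update. We use throughout that $\|\theta\|_\infty\le H$ on $\Theta$, $\|\xi_t\|_\infty\le2$, $\|\psi_t\|_2\le\sqrt2$ and $|e_t|,|e_t^*|\le2H$.

A *record* of row $i$ is the set of rounds with $i_t=i$ from the start, or from one reset of that row, until its next reset or the end. Summing over the current record gives

$$B_i=I+\frac1{4\beta}\sum_tw_t\xi_t^\top.\tag{6}$$

This matrix has two roles. The vector $w_t$ is known before the transition, so $B_i\theta^*$ evolves as a martingale for $i\in S^*$. Meanwhile, its determinant accumulates the learner's own errors. The second fact gives the key lemma.

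**Lemma 9.** *Always $\|w_t\|_\infty\le4H$, and the sum of $e_t$ over any record is at most $5pL\beta$.*

*Proof.* Within an epoch, each update multiplies $B_i\theta$ by the scalar $1+e_t/(4\beta)\in[1/2,3/2]$. The sum of the earlier errors of row $i$ in the epoch is the first coordinate of $Z_i\theta$. It is below $2\beta$ because no alarm has occurred. Hence (5) gives $\|w_t\|_\infty\le2He^{1/2}\le4H$.

By (6), the entries of $B_i$ are at most $3T$ in absolute value, so $\log\det B_i\le p\log(3pT)\le pL$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we also have

$$\log\det B_i=\sum_t\log\Big(1+\frac{e_t}{4\beta}\Big)\ge\frac{\sum_te_t}{4\beta}-\frac{V_i}{16\beta^2}.$$

The claim follows from $V_i\le\overline V+4H^2\le\beta^2$. ∎

The matrices $\Lambda_i$ limit the number of epochs.

**Lemma 10.** *Each record raises at most $pL$ alarms.*

Finally, the true parameter must remain feasible. This takes some care, because resets are governed by the observed errors $e_t$, whereas the noise in (5) is governed by the unobserved $e_t^*$.

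**Lemma 11.** *With probability at least $1-\delta$, at the start of every epoch the pair $(\theta^*,S^*)$ satisfies (5) and at most $M$ resets have occurred.*

These two lemmas are proved in Appendices A.2 and A.3.

*Proof of Theorem 4.* On the event of Lemma 11, the rounds belong to at most $2M$ records. By Lemma 10, there are at most $2MpL+M+1\le K$ epochs. Feasibility of $(\theta^*,S^*)$ gives $\rho_t\ge\rho^*$, so

$$\rho^*-r_t\le e_t+v_t(x_{t+1})-v_t(x_t).$$

The value terms telescope within each epoch. By Lemma 9, the regret is at most $10MpL\beta+HK\le11MpL\beta$. ∎

*Proof of Corollary 5.* Let $\pi_t$ be the policy of round $t$. By (3) and telescoping within epochs,

$$\mathbb E\sum_t(r_t-\rho_{\pi_t})=\mathbb E\sum_t\big(v_{\pi_t}(x_t)-v_{\pi_t}(x_{t+1})\big)\le\tau_{\rm mix}(K+\delta T).$$

Add the expected regret, which is at most $11MpL\beta+\delta T$, and divide by $T$. ∎

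### 5.3 Lower bounds

Both lower bounds rest on a converse to Lemma 1. Call a nonempty set of state-action pairs a *rule* if it contains at most one action per state. Fix the states, the actions, a matrix $F$ and $M$ rules. An MDP *fits* these data if there are $\rho^*\in(0,1)$ and a nonconstant $v^*=Fu^*$ such that $g=\rho^*\mathbf 1-r-Qv^*\ge0$ and the rules on which $g$ vanishes cover all states.

**Lemma 12.** *For every $T$ there are $F'$ with $N+2$ columns and $W'$ with $M+3$ rows, depending only on $T$ and the fixed data, with the following property. Each fitting MDP has an extension that satisfies Assumptions 1 and 2 for $(F',W')$, with the same $\rho^*$ and $\mathrm{sp}(v^*)$. The first $T$ rounds of the extension are those of the original MDP, with the round number appended to the state.*

The lemma is proved in Appendix A.4, and Theorems 6 and 7 in Appendices A.5 and A.6.

## 6 Discussion

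The example of Bas-Serrano and Neu shows that a small duality gap does not certify a good policy. Our results are consistent with it. Under full support, the difficulty is resolved by choosing the right solution, without asking more of the features. Identity (2) is also the basis of the analysis of Chen et al. (2018), who impose a known lower bound on the mass of every state. The barrier obtains a comparable bound automatically. Lemma 8 adapts standard path-following arguments (Renegar, 1988; Güler and Ye, 1993).

Other LP-based methods rely on different structure. Abbasi-Yadkori et al. (2014) use mixing and access to backward transitions. For discounted problems, Shariff and Szepesvári (2020) and Neu and Okolo (2023) use core sets. Discounted offline methods combine realizability with regularization, gaps, completeness or further coverage conditions (Zhan et al., 2022; Chen and Jiang, 2022; Ozdaglar et al., 2023). Average-reward regret bounds such as those of Wei et al. (2021) and He et al. (2024) model the transitions or the action values, neither of which is assumed linear here. Linearity of $v^*$ alone allows exponential lower bounds, even with a simulator (Weisz et al., 2022).

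Our learner follows the optimistic elimination principle of Jiang et al. (2017). Temporal-difference tests for linear state values appear in Weisz et al. (2021b) and Amortila et al. (2022). Lemma 1 exposes a bilinear structure of dimension $O(MN)$ in the sense of Du et al. (2021), which explains why a polynomial bound is possible. The optimal rate comes from the update of $B_i$. It combines instrumental variables, as used by Bradtke and Barto (1996), with a volume argument in the spirit of the ellipsoid method. Theorem 6 combines the hypercube instances familiar from linear bandits with weakly correlated labels as in Weisz et al. (2021a). Theorem 7 adapts the reduction of Kane et al. (2022); our addition is that it can be made to satisfy Assumptions 1 and 2.

Assumption 2 cannot simply be deleted from Theorem 4. Suppose the initial state pays zero, and only one of its many actions leaves it, for an absorbing state that pays one. Then Assumption 1 holds with $M=N=H=1$, yet the regret is $\Omega(\min\{T,|\mathcal A|\})$. We leave open the optimal size of the additive term in Theorem 4, and the extension to approximate realizability.

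## Appendix A. Omitted proofs

### A.1 The proof of Lemma 8

Let $c_i=(1,-A_i)$, where $A_i$ is row $i$ of $A$, and let $\mathbf e=(1,0)$. The Hessian of $f_\eta$ is $\sum_ic_ic_i^\top/s_i(z)^2+\mathrm{diag}(0,I/R^2)$. It is positive definite and independent of $\eta$. Write $\|\cdot\|_z$ for the norm defined by its inverse. By Cauchy–Schwarz,

$$\Big\|\sum_i\frac{\alpha_ic_i}{s_i(z)}+\frac{(0,\alpha_0)}R\Big\|_z^2\le\sum_{i=1}^M\alpha_i^2+\|\alpha_0\|_2^2.\tag{7}$$

We show inductively that $s(z_t)>0$ and $\|\nabla f_{\eta_t}(z_t)\|_{z_t}\le1/2$, and derive the claims along the way.

Initially $s_i\in[M/\eta_0,\,M/\eta_0+1]$. The mean row $\overline A$ of $A$ has norm at most $2\sqrt N$, and

$$\nabla f_{\eta_0}(z_0)=\sum_i\Big(\frac{\eta_0s_i}M-1\Big)\frac{c_i}{s_i}+(0,\eta_0\overline A).$$

By (7), its squared norm is at most $\eta_0^2/M+4\eta_0^2R^2N\le1/5$.

Now assume the invariant at step $t$. Drop the index $t$ and mark the next iterate by a plus. Put $\sigma_i=s_i^+/s_i-1$. The norm $\|\sigma\|_2$ is at most the Hessian norm of the Newton step, hence at most $1/2$. So $s^+>0$, $y>0$, and $\eta y_is_i^+=1-\sigma_i^2\in[3/4,1]$. The Newton equation reads

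$$\eta\mathbf e=\eta\sum_iy_ic_i-(0,u^+)/R^2.\tag{8}$$

It gives $\sum_iy_i=1$ and $A^\top y=-u^+/(\eta R^2)$.

Let $s^*=s(\rho^*,u^*)=Wg$. Since $A^\top y^*=0$,

$$\eta\langle y-y^*,s^+-s^*\rangle=\frac{\langle u^+,u^+-u^*\rangle}{R^2}\ge\frac{\|u^+\|_2^2}{2R^2}-\frac12.$$

Expanding the left side and using $\langle y^*,s^*\rangle=0$, we obtain

$$\eta\langle y,s^*\rangle+\frac34\sum_i\frac{y_i^*}{y_i}+\frac{\|u^+\|_2^2}{2R^2}\le M+\frac12\le\frac{3M}2.$$

All three terms are nonnegative, which proves the three claims at step $t$.

Finally, (8) gives $\nabla f_\eta(z^+)=-\sum_i\sigma_i^2c_i/s_i^+$, whose norm at $z^+$ is at most $1/4$ by (7). Equations (7) and (8) also give $\|\eta\mathbf e\|_{z^+}^2\le M+3M$. Increasing $\eta$ therefore adds at most $2\sqrt M/(8\sqrt M)=1/4$ to the norm of the gradient, and the invariant is preserved. ∎

### A.2 The proof of Lemma 10

Put $\lambda=\beta^2/(pH^2)$ and $G=\lambda I+\Lambda_i$. Suppose row $i$ raises an alarm. At the start of that epoch, (5) gave $\theta^\top G\theta\le2\beta^2$, whereas at its end $\|Z_i\theta\|_2^2\ge4\beta^2$. Thus $G^{-1/2}Z_i^\top Z_iG^{-1/2}$ has an eigenvalue of at least $2$, and the update at least triples $\det G$.

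Within a record, $\det G$ starts at $\lambda^p$ and never decreases. Since $\|\psi_t\xi_t^\top\|_F\le\sqrt{8p}$, we always have $\operatorname{tr}\Lambda_i\le8pT^2$. Hence $\det G/\lambda^p\le(1+8T^2/\lambda)^p\le(9pT^2)^p\le e^{pL}$. ∎

### A.3 The proof of Lemma 11

**Concentration.** Let $\mathcal F_t$ contain the history up to and including $(x_t,i_t,a_t)$. Then $\mathbb E[e_t^*|\mathcal F_t]=g(x_t,a_t)$. This is nonnegative, and by Lemma 1 it is zero when $i_t\in S^*$.

Consider $\mathcal F_t$-measurable weights with $|\omega_t|\le1$ and $\omega_tg(x_t,a_t)\le0$. Fix an interval of rounds and $0<\lambda\le1/(4H)$, and write $V=\sum(\omega_te_t^*)^2$ over that interval. The product $\prod(1+\lambda\omega_te_t^*)$ is positive with expectation at most one. Markov's inequality and $\log(1+x)\ge x-x^2$ give $\sum\omega_te_t^*\le\lambda V+L/\lambda$, except with probability $e^{-L}$.

Apply this to every $\lambda=2^{-j}/(4H)$ with $0\le j<T$. If $V\le16H^2L$, use $j=0$. Otherwise, since $V\le4H^2T$, one of these values lies in $[\frac12\sqrt{L/V},\sqrt{L/V}]$. In both cases,

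$$\sum\omega_te_t^*\le\max\{3\sqrt{LV},\,8HL\}.\tag{9}$$

Define

$$h_t=H+v_t(x_t)-v^*(x_t)+\rho_t-\rho^*,\qquad h_t^*=H+1-v^*(x_t)+r_t-\rho^*.$$

We use the following weight sequences, setting them to zero from the moment Step 1 is infeasible, if that ever happens:

- $-h_t^*/(3H)$ and $-\max\{h_t,0\}/(3H)$;
- for each $i\in S^*$, the indicator $\pm\mathbb I\{i_t=i\}$ multiplied by $1$, by a coordinate of $\varphi(x_t)$, or by a coordinate of $w_t/(4H)$.

All are admissible, the last by Lemma 9. There are at most $4Mp$ of them. So with probability at least $1-\delta$, (9) holds for all of them on all intervals. We work on this event.

The lemma holds at the first epoch. Suppose it holds at the starts of epochs $1,\dots,k$. These epochs involve at most $2M$ records, so Lemma 10 gives $k\le K$. Also $\rho_t\ge\rho^*$ throughout them. Summing over their rounds, put

$$E=\sum(e_t^*)^2,\qquad D=\sum(e_t-e_t^*)^2.$$

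**Bounding $E$.** Let $f=H+1-v^*$, which takes values in $[1,2H]$. Then $f(x_{t+1})=h_t^*+e_t^*$ and $(h_t^*)^2\ge f(x_t)^2-4H$. Squaring the first identity gives

$$(e_t^*)^2\le f(x_{t+1})^2-f(x_t)^2+4H-2h_t^*e_t^*.$$

Summing and applying (9),

$$E\le4H^2+4HT+6H\max\{3\sqrt{LE},8HL\}\le4H^2+4HT+E/2+162H^2L.$$

Hence $E\le8HT+332H^2L\le M\overline V/4$.

**Bounding $D$.** Within an epoch, let $f=H+v_t-v^*$, which takes values in $[0,2H]$. Then $f(x_{t+1})=h_t-(e_t-e_t^*)$ and $h_t\ge f(x_t)\ge0$. Squaring and summing over all $k$ epochs gives

$$D\le4H^2K+2\sum h_te_t-2\sum h_te_t^*.$$

Within an epoch, $h_t=\langle\widetilde u,\varphi(x_t)\rangle$ for a fixed $\widetilde u$ with $\|\widetilde u\|_\infty\le3H$. At the end of the epoch, every row has $\|Z_i\theta\|_2\le2\beta+2\sqrt2H\le3\beta$. So each pair of an epoch and a row contributes

$$\sqrt n\,\langle(0,\widetilde u),Z_i\theta\rangle\le9Hp\beta$$

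to $\sum h_te_t$. By (9) and the bound on $E$, we also have $-\sum h_te_t^*\le3H\sqrt M\beta$. Therefore

$$D\le28HpMK\beta=84HM^2p^2L\beta\le\frac{84\beta^2}{10^5L}\le\frac{\overline V}4.$$

**Closing the induction.** We get $\sum e_t^2\le2E+2D\le M\overline V$. Each reset uses up at least $\overline V$ of this sum, so at most $M$ resets precede epoch $k+1$.

Fix $i\in S^*$ and consider its current record at the start of that epoch. It has $V_i<\overline V$, so the sum $V^*$ of $(e_t^*)^2$ over the record satisfies $V^*\le2\overline V+2D\le\beta^2/(72L)$. By (6) and (9),

$$\|B_i\theta^*\|_\infty\le H+\frac H\beta\max\{3\sqrt{LV^*},8HL\}\le2H.$$

Next, $\theta^{*\top}\Lambda_i\theta^*$ is the sum of $\|Z_i\theta^*\|_2^2$ over the epochs of the record. Applying (9) to each coordinate in each epoch gives

$$\theta^{*\top}\Lambda_i\theta^*\le18LV^*+128KH^2L^2\le\beta^2.$$

Thus $(\theta^*,S^*)$ is feasible at epoch $k+1$. ∎

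### A.4 The proof of Lemma 12

The extension has states $(x,t)$ for $1\le t\le T+1$, with value $v^*(x)$. It has two further states $x_-$ and $x_+$, with values $\min v^*$ and $\max v^*$. Adding their indicators to the original features gives $F'$. The dynamics are as follows.

- Layers $t\le T$ follow the original MDP and increase $t$.
- The state $(x,T+1)$ has one action. It pays $\rho^*$ and moves to $x_-$ or $x_+$ so that the expected next value is $v^*(x)$.
- The state $x_\pm$ has one action. With probability $\epsilon$ it jumps to a distribution $\nu$ on the layers, and otherwise it stays. It pays $\rho^*+\epsilon(v^*(x_\pm)-\langle\nu,v^*\rangle)$, which lies in $[0,1]$ for small $\epsilon>0$.

All new actions have zero gap. It remains to choose $W'$ and $\nu$.

Let $c=2M|\mathcal X|$. For each rule, form the measure giving mass $c^t$ to $((x,t),a)$ for every pair $(x,a)$ of the rule and every $t\le T$. Form one more measure giving mass $c^{T+1}$ to each state of the last layer. The rows of $W'$ are these measures, normalized, and the point masses at $x_\pm$.

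Add up the last-layer measure and the measures of the rules with zero gap. Each state of layer $t$ then has mass at least $c^t$, while layer $t-1$ has total mass at most $c^t/2$. So each state has a positive *deficit*, defined as its mass minus its inflow from the preceding layer. The deficits sum to the mass of the last layer. Take $\nu$ proportional to them.

Finally, give $x_\pm$ mass equal to its inflow from the last layer divided by $\epsilon$. The resulting measure is stationary, positive on every state, and supported on pairs of zero gap. After normalization, it satisfies (1) and is a mixture of the rows of $W'$. ∎

### A.5 The proof of Theorem 6

We hide one linear bandit among many decoys. Symbols in this subsection and the next are local.

Let $J=\lfloor M/2\rfloor$. By the Gilbert–Varshamov bound, there are $J$ binary words of length $\ell=O(\log M)$ such that the fraction $\gamma(j,j')$ of agreeing positions is at most $3/4$ for $j\ne j'$. Write $\gamma(j,j')=\langle\chi_j,\chi_{j'}\rangle/\ell$ with $\chi_j\in\{0,1\}^{2\ell}$. For a small absolute constant $c$, set

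$$n=\lfloor N/(8\ell)\rfloor,\qquad h=\lfloor H/8\rfloor,\qquad\epsilon=cn\sqrt{Jh/T}\le c/n.$$

Draw $\theta_1,\dots,\theta_J\in\{\pm1\}^n$ and $j^*\in[J]$ independently and uniformly. Put $\theta=\theta_{j^*}$.

**The MDP.** The main states are pairs $(j,\phi)$, with a label $j\in[J]$ and a sign string $\phi$ of length $k\le n$. They all pay $1/2$, and the initial state is $(1,\emptyset)$. If $k<n$, the two actions append a sign.

If $k=n$, the state is a *leaf*, and the action is a label $j'$. It draws a coin $o\sim\mathrm{Bernoulli}(1/2+\epsilon f)$. Independently it draws a destination, which is $(j',\emptyset)$ with probability $1/n$ and the same leaf otherwise. The process then passes through $h$ waiting states, each paying $o$, and arrives at the destination. A waiting state stores the coin, the destination and the number $s$ of remaining payments.

In the *null model*,

$$f=\gamma(j,j')\operatorname{clip}_{[-1/8,\,1/8]}\big(\langle\phi,\theta_{j'}\rangle/n\big).$$

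Call a leaf *aligned* with a vector $\theta'$ if $|\langle\phi,\theta'\rangle|>n/8$. The true MDP differs from the null model only at leaves aligned with $\theta$. There, $f=\gamma(j,j^*)\langle\phi,\theta\rangle/n$ if $j'=j^*$, and $f=-1$ otherwise.

**Realizability.** Let $\alpha=h\epsilon/(h+2)\ge\epsilon/3$ and $\rho^*=1/2+\alpha$. Define

$$v^*(j,\phi)=h\epsilon\,\gamma(j,j^*)\Big(\sum_{l\le k}\phi(l)\theta(l)+n-k\Big)+k\alpha.$$

A waiting state gets the value of its destination plus $s(o-\rho^*)$, so its gap is zero. Appending the correct sign has zero gap, and appending the wrong one has gap $2h\epsilon\gamma(j,j^*)\ge0$. At a leaf, the gap of action $j'$ is

$$\frac{v^*(j,\phi)-v^*(j',\emptyset)}n+(h+1)\alpha-h\epsilon f=h\epsilon\Big(\gamma(j,j^*)\frac{\langle\phi,\theta\rangle}n+1-f-\gamma(j',j^*)\Big).$$

This vanishes for $j'=j^*$. For $j'\ne j^*$, the bracket is at least $-\frac18+1-\frac18-\frac34=0$ at leaves not aligned with $\theta$, and at least $\frac14$ at the others.

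Use one rule for each position and sign, one for each label, and one for all waiting states. The rules of zero gap cover every state. As features, use $k/n$ and $\chi_j\otimes(\phi,1-k/n)$, with $\phi$ padded by zeros. Waiting states inherit the features of their destination. Two further features equal $s/h$ and $so/h$ at waiting states and zero elsewhere.

The MDP fits these data, and $\mathrm{sp}(v^*)\le6h\le H$. Lemma 12 gives an extension with $2\ell(n+1)+5\le N$ columns and $2n+J+4\le M$ rows. These matrices do not depend on the random parameters.

**Regret.** Let $\zeta$ be the probability of visiting a leaf aligned with $\theta$ within $T$ rounds. A leaf visit in round $t$ contributes expected reward $\epsilon f\min\{h,T-t\}$ above the baseline of $1/2$ per round. These minima sum to at most $T$. Moreover $f\le1$ always, and $f\le1/8$ at leaves not aligned with $\theta$. The expected regret is therefore at least

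$$\epsilon T\,(1/3-1/8-\zeta).$$

It suffices to prove $\zeta\le1/8$, since $\epsilon T=\Omega(N\sqrt{MHT}/\log M)$.

The two models agree until the first such visit. We may thus compute $\zeta$ in the null model, where $j^*$ is independent of everything else. There are at most $2T/h$ leaf visits, so at most $J/16$ labels are chosen more than $m=32T/(hJ)$ times.

Fix $j$, and condition on the learner's random seed and on all $\theta_{j'}$ with $j'\ne j$. Let $Y$ be the history, stopped before label $j$ would be chosen more than $m$ times. Flipping one coordinate of $\theta_j$ changes the mean of each coin of label $j$ by at most $2\epsilon/n$, and affects no other transition. All means lie in $[1/4,3/4]$. By the chain rule, the relative entropy between the two laws of $Y$ is at most $\frac{16}3m(2\epsilon/n)^2$. Since the coordinates of $\theta_j$ are independent,

$$I(\theta_j;Y)\le\sum_{l=1}^nI\big(\theta_j(l);Y\,\big|\,(\theta_j(l'))_{l'\ne l}\big)\le\frac{22m\epsilon^2}n=704c^2n.$$

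If $Y$ were independent of $\theta_j$, Hoeffding's inequality would bound the probability that $Y$ contains a leaf aligned with $\theta_j$ by $2Te^{-n/128}$. For large $C_0$, this is at most $e^{-n/256}$. By the data-processing inequality, the actual probability is at most

$$\frac{704c^2n+\log2}{n/256}\le\frac1{16},$$

for small $c$ and large $C_0$. Averaging over $j$ gives $\zeta\le1/16+1/16$. Some fixed choice of the parameters has at least the average regret. ∎

### A.6 The proof of Theorem 7

We follow the construction of Kane et al. (2022), and may assume that $q$ is a positive integer. Take a satisfiable 3-CNF formula on $n$ variables, with $n$ large and three distinct variables per clause. Assume that the zero assignment does not satisfy it, and fix a satisfying $w^*\in\{0,1\}^n$. Put $k=4q+2$, $s=4k+8q+5$, $\ell=n^k$ and

$$G_t(w)=\Big(1-\frac{t+\|w-w^*\|_1}{\ell+n}\Big)^s.$$

The MDP repeats episodes with a clock $t=0,\dots,\ell+1$. Each episode starts from the zero assignment and its first violated clause. There are three kinds of states.

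- A *search state* $(t,w,c)$ has $t<\ell$ and a clause $c$ violated by $w$. Each of its three actions makes one literal of $c$ true, producing $w'$. If $w'$ satisfies the formula or $t+1=\ell$, the next state is the lottery $(t+1,w')$. Otherwise the search continues with the first clause violated by $w'$.
- A *lottery* $(t,w)$, defined for all $w$ and $1\le t\le\ell$, draws $o\sim\mathrm{Bernoulli}(G_t(w))$ and moves to the waiting state $(t+1,o)$.
- A *waiting state* advances the clock. At $t=\ell+1$, it pays $o$ and starts a new episode. All other rewards are zero.

Let $\rho^*=G_0(0)/(\ell+2)$. Set $v^*=t\rho^*+o$ at waiting states and $v^*=t\rho^*+G_t(w)$ elsewhere, so that $\mathrm{sp}(v^*)\le2$. A search action has gap $G_t(w)-G_{t+1}(w')\ge0$, with equality if its literal is true under $w^*$. All other gaps vanish.

Use one rule for each literal that occurs in the formula, and one for all non-search states. As features, use the normalized clock, the coin at waiting states, and the monomials of degree at most $s$ in $(t/\ell,w)$ at the other states. The MDP fits these data, and Lemma 12 gives an instance with $H=2$ and $MNH\le n^{s+2}$. The number of states and the sizes of the rules are explicit, because each clause is violated by exactly $2^{n-3}$ assignments. Hence the entries of $F'$ and $W'$ can be computed in time polynomial in $n$ and $T$, without knowing $w^*$.

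Run the learner for $n^{4(k+q(s+2)+1)}$ episodes. Its expected regret is at most $T/n^{k+1}$, whereas $\rho^*\ge1/(2(\ell+2))$. It therefore wins at least a quarter of the lotteries in expectation, and so wins at least one with probability at least $1/4$.

A lottery at $t=\ell$ is won with probability at most $n^{-(k-1)s}$. By the choice of $s$, the probability that any such lottery is won is at most $1/n$. So with probability at least $1/4-1/n$, the learner reaches a satisfying assignment before its first win.

Up to that moment, the interaction can be simulated without $w^*$ by declaring every lottery lost. On an arbitrary formula, run this simulation up to the learner's polynomial time bound, and accept only if a satisfying assignment appears. A constant number of repetitions places 3-SAT in RP. ∎
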